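# Restart in Fast Gradient Methods Without Loss in the Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Giselsson and Boyd bound the error of a restarted fast gradient method by the usual $O(1/k^2)$ estimate plus one term of unknown sign per restart. We give a restart scheme with a computable test for which no such terms appear. On solvable composite convex problems with known smoothness, its best iterate satisfies the FISTA bound at every iteration. On smooth unconstrained problems, it can be run so that its output satisfies the exact minimax bound at every iteration. Without knowing any growth parameter, the scheme also converges at the optimal order under quadratic or Hölderian growth, after a start-up phase whose length bound is independent of the accuracy but has a very large constant.**

## I. Introduction

Nesterov's fast gradient method [1] and its proximal form FISTA [2] have error at most $2R^2/(k+1)^2$ after $k$ iterations. Here $R$ is the initial distance to the solution set, in a norm for which the smooth part of the objective is 1-smooth. For smooth unconstrained problems, the optimized gradient method (OGM) [3] roughly halves this bound and is exactly minimax optimal [4]. To benefit from unknown curvature, such methods are commonly restarted [5].

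Giselsson and Boyd [6] analyze a restart that discards the momentum but keeps the momentum parameter. For an objective $F$ and restarts at iterations $k_i$, their Theorem 1 gives

$$F(x^k)-F^\star\le\frac{2}{(k+1)^2}\Big(\|x^0-x^\star\|^2+\sum_{k_i<k}\big(\|x^{k_i}-x^\star\|^2-\|z^{k_i}-x^\star\|^2\big)\Big),\tag{1}$$

where $z^k$ is the usual auxiliary sequence. Their restart tests are not shown to control the sum. Moursi, Pavlovic and Vavasis [7] prove that a gradient restart keeps the classical bound in dimension one, and propose looking for a test that works in general.

Other schemes have accelerated linear rates under unknown quadratic growth [8], [9], [10], or adapt to Hölderian growth [11], [12]. Recent alternatives include bundle-level methods [13] and restart-free methods [14], [15]. To our knowledge, none of them is shown to retain the constant of the unrestarted method. A separate line of work improves the guarantee at run time by recombining lower bounds on the objective [16], [17]. Its adaptive versions [16], [18] begin a new guarantee at each restart.

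In this paper, we show that one method can have both the exact constant and the adaptive rates. We assume that a solution exists, that the smoothness matrix is known, and that function values are available.

- The best iterate satisfies (1) with the sum deleted, for every $k$. For smooth unconstrained problems, the output attains the exact minimax bound for every $k$ (Theorem 1).
- On every such problem in $\mathbf R^n$, the restart test holds permanently after a finite start-up phase (Theorem 2).
- Under quadratic growth with unknown modulus $\mu\le1$, accuracy $\epsilon$ is reached in $O(\mu^{-1/2}\log(1/\epsilon))$ iterations. Under growth of unknown order $q>2$, the rate is $O(k^{-2q/(q-2)})$ (Theorem 3). The solution need not be unique.

The method differs from that of [6], and we make no claim about the tests used there. It restarts only when a computable guarantee is ahead of schedule. Since the minimax bound leaves no spare iterations, the main difficulty is to prove that the method ever gets ahead.

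### A. Notation

We fix a positive definite matrix $L$ and write $\langle x,y\rangle=x^TLy$ and $\|x\|^2=\langle x,x\rangle$. Distances, projections, subgradients and prox operators refer to this inner product. **The origin is placed at the initial point**, so $x^0=0$. We use the convention $0\cdot\infty=0$.

## II. Fast gradient method with certified restart

We consider the problem

$$\text{minimize } F(x)=f(x)+g(x),\qquad x\in\mathbf R^n,\tag{2}$$

under the following standing assumption.

**Assumption 1:**

a) $f$ is convex and differentiable, and $f(x)\le f(y)+\nabla f(y)^T(x-y)+\frac12\|x-y\|^2$ for all $x,y$.

b) $g$ is proper, closed and convex.

c) The solution set $X$ is nonempty, and $x^0\notin X$.

Let $P$ be the projection onto $X$, and put $x^\star=P(0)$, $R=\|x^\star\|$, $F^\star=F(x^\star)$ and $T(y)=\mathrm{prox}_g(y-L^{-1}\nabla f(y))$. The method has two modes.

- *Composite mode:* $h=1$ and $\Phi=F$.
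- *Smooth mode*, for $g=0$: $h=2$, and $\Phi$ is the proper closed convex function with $f(y)=\min_x\{\Phi(x)+\frac12\|x-y\|^2\}$.

In the smooth mode, $\Phi$ exists by [19, Theorem 18.15], and the minimum is attained at $T(y)$. Thus $y-T(y)\in\partial\Phi(T(y))$, and $\Phi(T(y))=f(y)-\frac12\|y-T(y)\|^2$ is computable.

In both modes $\Phi\ge F$, and the two functions have the same minimizers and minimum value. We write $e(x)=\Phi(x)-F^\star$. For all $u$ and $y$,

$$\Phi(u)\ge\Phi(T(y))+\langle G,u-y\rangle+\tfrac h2\|G\|^2,\qquad G=y-T(y).\tag{3}$$

For $h=1$ this is [2, Lemma 2.3], and for $h=2$ it is the subgradient inequality.

**Algorithm 1: One fast gradient step from a state $(x,z,t)$, $t\ge0$**

$$t^+=\tfrac12\big(1+\sqrt{1+4t^2}\big),\quad y=x+\frac{z-x}{t^+},\quad x^+=T(y),\quad z^+=z-ht^+(y-x^+).$$

Repeated from $(0,0,0)$, this is FISTA for $h=1$. For $h=2$ it is OGM without its last step, or Güler's second proximal method [20] applied to $\Phi$. With $A=ht^2$ and $a=A^+-A=ht^+$, we have

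$$a^2=hA^+,\qquad A^+y=Ax+az,\qquad \tfrac12<t^+-t\le1,\tag{4}$$

$$\tfrac1hz^++\big(1-\tfrac1h\big)z=x+t^+(x^+-x).\tag{5}$$

The *schedule* is $\tau_0=0$, $\tau_{k+1}=\tau_k^+$. It satisfies $(k+1)/2\le\tau_k\le k$ for $k\ge1$.

In the next algorithm, $k$ counts all steps of Algorithm 1, which we call iterations. The point $\hat x=\hat x^k$ is the output of $T$ with the least value of $\Phi$ so far. Both are updated after every step.

**Algorithm 2: Fast gradient method with certified restart**

Set the main state $(x,z,t)=(0,0,0)$, and $k=0$, $m=1$, $\delta_-=\infty$. Repeat the following.

**If the restart test $t\ge\tau_{k+m}$ holds, make a *run*:**

1. Put $w=\hat x$. Take $m$ steps from $(w,w,0)$, ending at $(\tilde x,\tilde z,\tau_m)$. The main state is unchanged during these steps.
2. Put $p=\tilde z-w$ and $\delta=\Phi(w)-\Phi(\hat x)$. If $p=0$, stop.
3. Put $s=\|w\|/(4\|p\|)$. If $\sqrt s\,\tau_m>t$, replace the main state by $(\hat x,\ \frac34w+sp,\ \sqrt s\,\tau_m)$.
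4. If $\delta>\delta_-/4$, double $m$ and set $\delta_-=\infty$. Otherwise set $\delta_-=\delta$.

**Otherwise, make a *block*:**

1. Put $\ell=\lfloor t/40\rfloor+1$. Advance the main state by $2\ell$ steps, through the states $(x_i,z_i,t_i)$, $i=0,\dots,2\ell$.
2. With $A_i=ht_i^2$, $\sigma_i=-1$ for $i\le\ell$ and $\sigma_i=1$ for $i>\ell$, form
$$B=\tfrac32\sum_{i=1}^{2\ell}\sigma_iA_i^2,\qquad v=\sum_{i=1}^{2\ell}\sigma_iA_i(x_i+z_i),\qquad c=\sum_{i=1}^{2\ell}\sigma_iA_i\langle x_i,z_i\rangle.$$
3. If $c>0$, put $\lambda=2c/\|v\|^2$ and $\bar t=\sqrt{\lambda B/h}$. If also $\bar t\ge1.1\,t_{2\ell}$, call the block *successful* and replace the main state by $(\hat x,\lambda v,\bar t)$.

Each iteration uses one evaluation of $T$ and one function value, and only a fixed number of vectors is stored. As in [6], the main parameter $t$ is never reset. If the method stops, its output is $\hat x$ from then on.

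We call a state *valid* if

$$2A\,e(x)+\|z-u\|^2\le\|u\|^2\quad\text{and}\quad\|x-u\|\le\|u\|\qquad\text{for all }u\in X.\tag{6}$$

The first lemma is standard.

**Lemma 1:** A step maps valid states to valid states. From any state, and for all $u\in\operatorname{dom}\Phi$,

$$A^+(\Phi(x^+)-\Phi(u))+\tfrac12\|z^+-u\|^2\le A(\Phi(x)-\Phi(u))+\tfrac12\|z-u\|^2.\tag{7}$$

*Proof.* Add (3) at $x$ with weight $A$ and (3) at $u$ with weight $a$. By (4),

$$A\Phi(x)+a\Phi(u)\ge A^+\Phi(x^+)+a\langle G,u-z\rangle+\tfrac{a^2}2\|G\|^2.$$

This is (7), since $z^+=z-aG$. For $u\in X$, (3) gives $\langle G,y-u\rangle\ge\frac12\|G\|^2$, so $\|x^+-u\|\le\|y-u\|$. As $y$ lies between $x$ and $z$, validity is preserved. □

Summing (7) over a run gives

$$2h\tau_m^2(\Phi(\tilde x)-\Phi(u))+\|\tilde z-u\|^2\le\|w-u\|^2,\qquad u\in\operatorname{dom}\Phi.\tag{8}$$

In particular, $p=0$ implies that $\tilde x$ is optimal. The blocks rest on a second monotone quantity.

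**Lemma 2:** Let $(x,z,t)$ be valid, $u\in X$, and $0\le\bar e\le\min\{e(x),e(x^+)\}$. Then a step does not increase

$$M=\tfrac32A^2\bar e+A\langle x-u,z-u\rangle-A\|u\|^2.$$

*Proof.* Let $D=A^+\langle x^+-u,z^+-u\rangle-A\langle x-u,z-u\rangle$. From (4), $x^+=y-G$ and $z^+=z-aG$,

$$D=a\|z-u\|^2-aA^+\langle G,y-u\rangle-A^+\langle G,z^+-u\rangle.$$

Substituting $2a\langle G,z^+-u\rangle=\|z-u\|^2-\|z^+-u\|^2-a^2\|G\|^2$ and $A^+=a^2/h$ gives

$$D=a\big(1-\tfrac1{2h}\big)\|z-u\|^2+\tfrac a{2h}\|z^+-u\|^2-aA^+\big(\langle G,y-u\rangle-\tfrac12\|G\|^2\big).$$

The last bracket is at least $\bar e$ by (3). Applying (6) to both states, we get

$$D\le a\|u\|^2-a\bar e\big[(2-\tfrac1h)A+(1+\tfrac1h)A^+\big]\le a\|u\|^2-\tfrac32a\bar e\,(A+A^+),$$

where we used $h\le2$. Since $a=A^+-A$, this is the claim. □

**Theorem 1:** Under Assumption 1, Algorithm 2 satisfies, for all $k\ge1$,

$$F(\hat x^k)-F^\star\le e(\hat x^k)\le\frac{R^2}{2h\tau_k^2}\le\frac{2R^2}{h(k+1)^2}.\tag{9}$$

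In the smooth mode, let $(x,z,t)$ be the main state after $k$ iterations and $\beta=\frac12(1+\sqrt{1+8t^2})$. Put $\hat y^k=\hat x^k$ if $t\ge\tau_{k+1}$, and $\hat y^k=x+(z-x)/\beta$ otherwise. Then

$$f(\hat y^k)-F^\star\le\frac{2R^2}{\big(1+\sqrt{1+8\tau_k^2}\big)^2}.\tag{10}$$

*Proof.* We show by induction that all states in the algorithm are valid. This holds initially and is preserved by steps. The point $\hat x$ comes from a valid state, so it satisfies the second condition in (6). Hence the starting state $(w,w,0)$ of a run is valid. It remains to check the first condition for the two replacements. Fix $u\in X$.

After a run, (8) gives $2hs\tau_m^2e(\hat x)\le2s\langle p,u-w\rangle$. Since $s\|p\|=\|w\|/4$,

$$\begin{aligned}2s\langle p,u-w\rangle+\|\tfrac34w+sp-u\|^2&=\|\tfrac34w-u\|^2-\tfrac s2\langle p,w\rangle+s^2\|p\|^2\\&\le\|\tfrac34w-u\|^2+\tfrac3{16}\|w\|^2\\&=\tfrac34\|w-u\|^2+\tfrac14\|u\|^2\le\|u\|^2.\end{aligned}$$

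After a block, Lemma 2 with $\bar e=e(\hat x)$ gives $\sum_{i=1}^\ell(M_{\ell+i}-M_i)\le0$, that is,

$$B\,e(\hat x)\le\langle v,u\rangle-c.$$

Since $B>0$, the condition $c>0$ implies $v\ne0$. Multiplying by $2\lambda$ and using $2\lambda c=\|\lambda v\|^2$, we obtain $2h\bar t^2e(\hat x)\le\|u\|^2-\|\lambda v-u\|^2$. So both replacements are valid.

Next, the main state always has $t\ge\tau_k$. Block steps preserve this because $t\mapsto t^+$ is increasing. The restart test guarantees it throughout a run, and replacements only increase $t$. As $e(\hat x)\le e(x)$, (6) with $u=x^\star$ gives (9).

For (10), let $\beta_k=\frac12(1+\sqrt{1+8\tau_k^2})$, so that the right side is $R^2/(2\beta_k^2)$. We have $\beta_k^2=2\tau_k^2+\beta_k\le2\tau_k^2+2\tau_{k+1}=2\tau_{k+1}^2$. Thus (6) gives (10) when $t\ge\tau_{k+1}$.

Otherwise let $y=\hat y^k$, and write (3) as $\Phi(u)\ge f(y)+\langle G,u-y\rangle+\frac12\|G\|^2$. Add this at $x$ with weight $A$ and at $x^\star$ with weight $\beta$. Since $A+\beta=\beta^2$ and $\beta^2y=Ax+\beta z$,

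$$\beta^2(f(y)-F^\star)\le Ae(x)+\beta\langle G,z-x^\star\rangle-\tfrac{\beta^2}2\|G\|^2\le Ae(x)+\tfrac12\|z-x^\star\|^2\le\tfrac12R^2.$$

Finally, $\beta\ge\beta_k$. □

**Remark 1:** For $h=1$, (9) is (1) without the sum, and $F(\hat x^k)$ is nonincreasing. The bound (10) is that of OGM with $k$ gradient evaluations. In sufficiently high dimension, no deterministic first-order method has a smaller worst-case error [4]. For $g\ne0$, the fixed-horizon method OptISTA [21] has a constant about half that of (9), which we do not match.

**Remark 2:** Replacing a state by one with a larger guarantee follows [16], [17]. The doubling rule for $m$ is a variant of those in [9], [10]. What we add is the restart test, the two explicit replacements, and the proof below that the test eventually always holds.

## III. Restart conditions

The restart in [6] replaces $z$ by $x$ and keeps $t$. We first explain why we do not try to test the sign of the resulting term in (1).

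**Proposition 1:** Let $g=0$, and let $(x,z,t)$ be reached by at least two steps with $h=1$, with any restarts of this kind between them. Let $Y$ be a finite set containing all points at which $f$ or $\nabla f$ was evaluated, and suppose $0\notin\operatorname{conv}\nabla f(Y)$. Then there are 1-smooth convex functions with minimizers, having the same values and gradients as $f$ on $Y$, for which $\|x-u\|^2-\|z-u\|^2$ is arbitrarily large at every minimizer $u$.

*Proof.* Write $G_y=y-T(y)=L^{-1}\nabla f(y)$. A step gives $x^+-z^+=(1-1/t^+)(x-z)+(t^+-1)G_y$. Hence $x-z=\sum_{y\in Y}c_yG_y$, with coefficients $c_y\ge0$ that are not all zero. Take $\Phi$ as in the smooth mode, let $\Gamma\ge-F^\star$, and define

$$\tilde\Phi(u)=\max\Big\{-\Gamma,\ \max_{y\in Y}\big[\Phi(T(y))+\langle G_y,u-T(y)\rangle\big]\Big\}.$$

Then $\tilde\Phi\le\Phi$, with equality at each $T(y)$, and $G_y\in\partial\tilde\Phi(T(y))$. So the Moreau envelope of $\tilde\Phi$ has the same values and gradients as $f$ on $Y$.

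By hypothesis, some direction decreases all the affine pieces indexed by $Y$. The minimizers are therefore the points where all these pieces are at most $-\Gamma$. At such points, $\langle G_y,u\rangle\le-\Gamma+O(1)$. Thus $\|x-u\|^2-\|z-u\|^2=\|x\|^2-\|z\|^2-2\sum_yc_y\langle G_y,u\rangle$ tends to infinity with $\Gamma$. □

In particular, no test can certify the sign while the observed gradients are linearly independent. We now turn to the test in Algorithm 2. A block gets ahead of schedule as soon as its iterates stay near one solution.

**Lemma 3:** Let $\xi=10^{-6}$. Suppose that a block starts with $t\ge1/\xi$, and that some $u\in X$ satisfies $\|x_i-u\|\le\xi\|u\|$ for $i=0,\dots,2\ell$. Then the block is successful.

*Proof.* Put $\rho=\|u\|>0$ and $A=ht^2$. By (4) and (6), we have $\ell\le0.026t$, $t_i\le1.06t$, $A_i\le1.13A$ and $\|z_i-u\|\le\rho$. By (5),

$$z_i-u=(x_{i-1}-u)+t_i(x_i-x_{i-1})+(1-\tfrac1h)(z_i-z_{i-1}).$$

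Sum this over an interval $I$ of at most $\ell$ indices. The first terms contribute at most $\ell\xi\rho$ in norm. The second contribute at most $2t_{2\ell}\xi\rho$, by summation by parts. The third telescope and contribute at most $\rho\le t\xi\rho$. Hence $\|\sum_{i\in I}(z_i-u)\|\le3.2\,t\xi\rho$.

Since $A_i$ increases, summation by parts on each half of the block gives the first of the bounds

$$\Big\|\sum_i\sigma_iA_i(z_i-u)\Big\|\le7.3\,At\xi\rho,\qquad\sum_iA_i\|x_i-u\|\le0.1\,At\xi\rho.$$

The second is immediate. Also $t_{\ell+i}-t_i\ge\ell/2$, so

$$S:=\sum_i\sigma_iA_i\ge h\ell^2t\ge At/1600.$$

Thus $7.5\,At\xi\le0.012\,S$, and $\|v\|\le2.012\,S\rho$. Writing $\langle x_i,z_i\rangle=\rho^2+\langle u,z_i-u\rangle+\langle x_i-u,z_i\rangle$ and using $\|z_i\|\le2\rho$, we also get $c\ge0.988\,S\rho^2$. Finally,

$$B=\tfrac32\sum_{i=1}^\ell(A_{\ell+i}-A_i)(A_{\ell+i}+A_i)\ge3AS.$$

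Therefore $h\bar t^2=2cB/\|v\|^2\ge1.46A>1.1^2A_{2\ell}$. □

If $X$ is not a singleton, the iterates may move along it. The next lemma limits this motion. Energies based on the projected iterate are also used in [22].

**Lemma 4:** The quantity $E=Ae(x)+\frac12\|z-P(x)\|^2$ satisfies $E^+\le E-t\|P(x^+)-P(x)\|^2$.

*Proof.* Put $\pi=P(x)$, $\pi^+=P(x^+)$, $d=\pi^+-\pi$ and $u=\pi+(1-\frac1h)d\in X$. Expanding the squares and using (5),

$$\tfrac12\|z^+-\pi^+\|^2-\tfrac12\|z-\pi\|^2=\tfrac12\|z^+-u\|^2-\tfrac12\|z-u\|^2-\langle\zeta,d\rangle,$$

where $\zeta=t^+(x^+-\pi^+)-(t^+-1)(x-\pi)+(t^+-\frac12)d$. The projection inequalities give $\langle x^+-\pi^+,d\rangle\ge0\ge\langle x-\pi,d\rangle$. So $\langle\zeta,d\rangle\ge t\|d\|^2$, and the claim follows from (7). □

Fix $\eta=10^{-8}$, and let $K\ge1$ be any number such that

$$\|x-x^\star\|\le R,\quad F(x)-F^\star\le2R^2/K^2\quad\Longrightarrow\quad\operatorname{dist}(x,X)\le\eta R.\tag{11}$$

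Such a $K$ exists because the ball is compact and $F$ is lower semicontinuous. The algorithm does not use it. Near $X$, runs raise $t$ much faster than they use up iterations.

**Lemma 5:** Whenever the restart test is evaluated, the number $r$ of iterations spent in runs so far satisfies $r+m\le7K+t/25$.

*Proof.* For a run, let $d=\operatorname{dist}(w,X)$. Taking $u=P(w)$ and $u=w$ in (8) gives

$$e(\tilde x)\le\frac{d^2}{2h\tau_m^2},\qquad\|p\|\le2d,\qquad\|p\|^2\le2h\tau_m^2\delta.\tag{12}$$

Call a run *late* if it starts at some $k\ge K$. By (6), (9) and (11), a late run has $d\le\eta R$, and hence $\|w\|\ge R/2$.

Suppose that $J\ge1$ late runs of length $j$ have been completed. We claim that one of them has $\|p\|\le2^{3-J}\eta R$. For $J\le2$ this follows from (12). For $J\ge3$, the second of these runs has $\delta\le\eta^2R^2/(2h\tau_j^2)$, by (12) applied to the first. Runs $3,\dots,J-1$ did not double the length, so each reduced $\delta$ by a factor of at least four. The last inequality in (12), applied to run $J-1$, proves the claim.

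After that run, and at all later times, $t^2\ge s\tau_j^2\ge j^22^J/(256\eta)$. Thus $j2^{J/2}\le U:=t/625$. Since $J\le2.2\cdot2^{J/4}$, we get $jJ\le2.2\sqrt{jU}$. Summing over the powers of two $j\le U$ shows that the total length $\nu$ of late runs is at most $7.6\,U\le t/80$.

The first run has length one, and each later run is at most twice as long as its predecessor. So a run that is not late has length at most $2K$, and all such runs together have length at most $3K$. Likewise, $m\le\max\{4K,2\nu\}$. Hence $r+m\le7K+3\nu\le7K+t/25$. □

**Theorem 2:** There is an absolute constant $C$ such that, under Assumption 1 and for any $K\ge1$ satisfying (11), every iteration of Algorithm 2 after the first $CK$ belongs to a run. In the smooth mode, $\hat y^k=\hat x^k$ for $k\ge CK$.

*Proof.* Put $t_*=10^6K$, and recall that $k\le2\tau_k\le2t$ at all times. A block that starts with $t<t_*$ has $t_{2\ell}\le1.06\,t_*$, so it ends by iteration $2.12\,t_*$.

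Consider the first block that starts with $t\ge t_*$, if there is one. At most $2.12\,t_*$ iterations have been spent in earlier blocks. The restart test has just failed, so Lemma 5 gives

$$t<\tau_{k+m}\le k+m\le2.12\,t_*+7K+t/25.$$

Thus $t\le5t_*$. An unsuccessful block is followed by another block, because applying the strictly increasing map $t\mapsto t^+$ preserves the inequality $t<\tau_{k+m}$.

We claim that one of the $N=2/\eta^2$ blocks beginning with this one is successful. If not, they form an uninterrupted sequence of steps of Algorithm 1. At its start, (6) gives $E\le\frac12\|P(x)\|^2\le2R^2$, since $\|P(x)-x^\star\|\le\|x-x^\star\|\le R$. So in one of these blocks, $E$ decreases by at most $\eta^2R^2$. In that block, Lemma 4 and the Cauchy–Schwarz inequality give

$$\|P(x_i)-P(x_0)\|^2\le(2\ell/t_0)\,\eta^2R^2\le\eta^2R^2.$$

By (6) and (11), also $\operatorname{dist}(x_i,X)\le\eta R$. With $u=P(x_0)$, we obtain $\|x_i-u\|\le2\eta R\le10^{-6}\|u\|$. By Lemma 3 the block is successful, a contradiction.

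The steps of each block multiply $t$ by at most $1.06$. The first successful block in this sequence therefore ends at an iteration $k_1\le10\cdot1.06^Nt_*$, and it leaves $t\ge1.1\,\tau_{k_1}$. Consider a later test, with only runs made since $k_1$. By (4) and Lemma 5,

$$\tau_{k+m}\le\tau_{k_1}+r+m\le\frac t{1.1}+7K+\frac t{25}<t.$$

So every later test holds, and we can take $C=10^7\cdot1.06^N$. Finally, $t\ge\tau_{k+1}$ whenever iteration $k+1$ belongs to a run, and then $\hat y^k=\hat x^k$. □

**Remark 3:** If the solution is unique, $P$ is constant and one can take $N=1$. For general $X$, the constant is far too large to have practical meaning. It does not enter Theorem 1, and it enters the complexity bounds below only through an additive term.

## IV. Rates under growth conditions

Suppose now that, for some $\mu>0$ and $q\ge2$,

$$F(x)-F^\star\ge\mu\operatorname{dist}(x,X)^q\qquad\text{whenever }\|x-x^\star\|\le R.\tag{13}$$

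Then (11) holds with $K=\max\{1,(2/(\mu\eta^qR^{q-2}))^{1/2}\}$. For $q=2$, this is $O(1+\mu^{-1/2})$.

**Theorem 3:** Suppose that Assumption 1 and (13) hold, with $K$ as above. Let $\Delta=\min\{F(x^0)-F^\star,R^2/2\}$, $0<\epsilon<\Delta$, and

$$m_*=\max\big\{1,\ \sqrt{10}\,\mu^{-1/q}\epsilon^{1/q-1/2}\big\}.$$

Then Algorithm 2 has $F(\hat x^k)-F^\star\le\epsilon$ whenever

$$k\ge CK+\begin{cases}m_*\big(17+2\log_2(\Delta/\epsilon)\big),&q=2,\\[2pt] m_*\big(17+\frac{5q}{q-2}\big)+\frac12\log_2(\Delta/\epsilon),&q>2.\end{cases}$$

In the smooth mode, the same holds for $\hat y^k$.

*Proof.* By Theorem 2, it suffices to bound the total length of the runs whose starting error $\alpha=e(w)$ exceeds $\epsilon$. We consider only these runs.

The first iteration gives $e(T(x^0))\le\Delta$, by (9) and the descent inequality $\Phi(T(x^0))\le F(x^0)$. So $\alpha\le\Delta$. By (13), $d=\operatorname{dist}(w,X)$ satisfies

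$$d^2\le(\alpha/\mu)^{2/q}\le\tfrac1{10}\,\alpha\,m_*^2\,(\epsilon/\alpha)^{1-2/q}.\tag{14}$$

*Lengths.* Suppose that the length is doubled after two consecutive runs of length $m$, with decreases $\delta$ and $\delta'>\delta/4$. Let $\alpha$ be the starting error of the first. Then $\alpha-\delta\ge\delta'>\delta/4$, so $\alpha-\delta>\alpha/5$. On the other hand, (12) and (14) give

$$\alpha-\delta\le\frac{2d^2}{m^2}\le\frac\alpha5\Big(\frac{m_*}m\Big)^2\Big(\frac\epsilon\alpha\Big)^{1-2/q}.$$

Hence $(\alpha/\epsilon)^{1-2/q}<(m_*/m)^2$, and in particular $m<m_*$. It follows that every run has length $m<2m_*$. If $q>2$, it also follows that every run of length $m\ge2$ starts with

$$\alpha\le\epsilon\,(2m_*/m)^{2q/(q-2)}.\tag{15}$$

*Decreases.* Apply (8) with $u=w+\gamma(P(w)-w)$, where $\gamma=m^2/(4m_*^2)<1$. Convexity and (14) give

$$\delta\ge\gamma\alpha-\frac{2\gamma^2d^2}{m^2}\ge\frac{19}{20}\gamma\alpha\ge\frac\epsilon5\Big(\frac m{m_*}\Big)^2.$$

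*Counting.* Suppose that there are $J_m\ge1$ runs of length $m$, and that the first starts with error $\alpha_m$. If $J_m\ge2$, the doubling rule shows that run $J_m-1$ has $\delta\le4^{2-J_m}\alpha_m$. Comparing with the lower bound on $\delta$,

$$J_m\le3+\log_2(2m_*/m)+\tfrac12\log_2(\alpha_m/\epsilon).$$

This also holds when $J_m=1$. Over the powers of two $m<2m_*$, we have

$$\sum m<4m_*,\qquad\sum m\log_2(2m_*/m)<5m_*.$$

For $q=2$, use $\alpha_m\le\Delta$. For $q>2$, use $\alpha_1\le\Delta$, and (15) for $m\ge2$. Summing $mJ_m$ gives the stated bounds. □

**Remark 4:** The orders $\mu^{-1/2}\log(1/\epsilon)$ for $q=2$ and $\mu^{-1/q}\epsilon^{1/q-1/2}$ for $q>2$ are optimal in high dimension even when $\mu$ and $q$ are known; see [23], [11]. We do not claim that the constants in Theorem 3 are optimal.

## V. Conclusions

We have given a restart scheme for composite convex problems whose best iterate satisfies the FISTA bound with no restart terms. On smooth unconstrained problems, its output is exactly minimax optimal at every iteration. The same scheme converges at the optimal order under unknown quadratic or Hölderian growth, so adapting to such growth need not increase the worst-case error at all. The results are theoretical, and we report no experiments. It remains to obtain a start-up phase of practical length, and to reach the minimax constant when $g\ne0$.
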